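\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{thm}{Theorem}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\hJ{{\widehat J}}
\def\JAE{{\widehat J}^{\rm (AE)}_\alpha}
\def\bx{\langle x\rangle}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}

\title{Efficient Density Functional Estimators with $k$-Nearest Neighbor Bandwidths under Unknown Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrals of powers of a density can be estimated from kernel or local likelihood density estimates whose bandwidth is a fixed-$k$ nearest neighbor distance. Gao, Oh and Viswanath proved consistency for twice differentiable densities, under a boundedness ansatz, and asked for the rate of the bias. We show that their kernel estimator, with the Gaussian kernel, converges more slowly than every power of the sample size. We then turn estimators of this type into efficient ones, with $k$ still fixed. For a class of densities that may have jumps, corners, cusps, zeros and poles, we prove that the bias has an expansion in powers and logarithms of the sample size. The exponents depend on the density and fill a continuum, so no preset extrapolation cancels them. We cancel them with a small linear program that learns the extrapolation weights from the data. In every dimension, the resulting estimator is $\sqrt n$-consistent and attains the efficiency bound on this class, without knowing the location or the type of the singularities. It remains $L_2$ consistent with no smoothness assumption and no ansatz.
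\end{abstract}

\section{Introduction}

Many quantities in statistics and information theory are integrals of a function of a density. We study the estimation of
\begin{equation}
J_\alpha=J_\alpha(X)=\int_{\R^d}f^\alpha(x)\,dx,\qquad \alpha>0,\ \alpha\ne1,
\end{equation}
and of the R\'enyi entropy $H_\alpha(X)=\log J_\alpha/(1-\alpha)$, from i.i.d.\ samples $X_1,\dots,X_n$ with density $f$.

Gao, Oh and Viswanath \cite{GOV17}, building on \cite{LPS08,GOV16}, average $\widehat f(X_i)^{\alpha-1}$ over the sample and divide by a universal constant. Here $\widehat f$ is a kernel density estimator (KDE) or a local likelihood estimator, and its bandwidth is the distance to the $k$-th nearest neighbor ($k$-NN) for a fixed $k$. Their main theorems give asymptotic unbiasedness and variance $O((\log n)^2/n)$ for twice continuously differentiable $f$. The proofs assume, as an ansatz, that $\widehat f/f$ is bounded. The authors are motivated by densities with sharp boundaries. They leave the rate of the bias open, and do not expect their estimators to be rate optimal.

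Boundaries remain an obstacle for other methods too. The bias bounds for plain fixed-$k$ estimators have exponents of order $1/d$ \cite{SP16,Ryu22}, and the general central limit theorems of \cite{PY13} are centered at the mean of the estimator. The classical $\sqrt n$-consistent estimators need smoothness of order at least $d/4$ \cite{BR88,BM95,La96}, whereas a density with a jump has smoothness only $1/2$ in $L_2$. Ensemble and extrapolation methods \cite{SWH13,DF17,WMB17,MSGH18} cancel a list of bias terms that is fixed in advance. The versions that allow a boundary \cite{SWH13,MSGH18} assume that $f$ is smooth and bounded away from zero and infinity on its support.

The strongest efficiency results we know for nearest neighbor estimators of $J_\alpha$ are those of Berrett and Samworth \cite{BS23}, which extend \cite{BSY19}. They use preset weights and $k\to\infty$. The density must be bounded, and it must vanish at a boundary to an order that grows with the dimension. For example, for $f\propto(1-\|x\|)^{b-1}$ on the unit ball they require $b>d-1$ (Section~2 of the arXiv version). This excludes the uniform density as soon as $d\ge2$.

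We construct one estimator that is efficient in every dimension for densities with a wide range of singularities. In the example above it is efficient for every $\alpha>1/2$ and every $b>0$ for which the efficiency bound is finite. The same holds for truncated Gaussian mixtures, Dirichlet densities, and piecewise smooth densities with unknown semialgebraic jump sets. To our knowledge, no estimator was known to be $\sqrt n$-consistent in this generality. The paper proceeds as follows.

\begin{itemize}
\item In Section~\ref{sec:base}, we define the estimators of \cite{GOV17} with a fixed number of neighbors. We prove asymptotic unbiasedness and variance $O(1/n)$, without smoothness and without the ansatz.
\item In Section~\ref{sec:bias}, we expand the bias for singular densities and show that its exponents vary continuously with the density. We also find the rate of the bias of the original Gaussian KDE based estimator of \cite{GOV17}.
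\item In Section~\ref{sec:ae}, we remove the bias without knowing the exponents. Theorem~\ref{thm:eff}, our main result, shows that the resulting estimator is efficient.
\item Section~\ref{sec:disc} discusses limitations. The proofs are in Sections~\ref{sec:pf1}--\ref{sec:pf4}.
\end{itemize}

Throughout, $\beta=\alpha-1$, $\beta_+=\max(\beta,0)$ and $\bx=(1+\|x\|^2)^{1/2}$. The unit ball has volume $c_d$, and $p(x,r)=\int_{B(x,r)}f$. The positive constants $c,C,\eps$ may change from line to line and never depend on the sample size. We write $u\asymp v$ for $cv\le u\le Cv$.

\section{Kernel and Local Likelihood Estimators with $k$-NN Bandwidth}
\label{sec:base}

Fix integers $m\ge k\ge1$. The offsets from a sample point to its $m$ nearest neighbors form an element $z$ of
\[
\Omega=\{(z_1,\dots,z_m)\in(\R^d)^m:0<\|z_1\|<\dots<\|z_m\|\}.
\]
Put $u_j=z_j/\|z_k\|$. Both density estimates of \cite{GOV17} have the form $W(z)/(n\|z_k\|^d)$, with
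\begin{equation}\label{eq:W}
W^{\rm (KDE)}=\sum_{j=1}^mK(u_j),\qquad
W^{(k\text{-}{\rm LNN})}=\frac{S_0\exp\{-\frac12\mu^T(\Sigma+\eta I)^{-1}\mu\}}{(2\pi)^{d/2}|\Sigma+\eta I|^{1/2}}.
\end{equation}
Here $S_0=\sum_je^{-\|u_j\|^2/2}$, and $\mu$ and $\Sigma$ are the mean and covariance of the $u_j$ under the weights $e^{-\|u_j\|^2/2}/S_0$. We have made two changes. First, $m$ is fixed, whereas \cite{GOV17} takes $m=\lceil\log n\rceil$. Second, the local likelihood estimate has an arbitrary fixed ridge $\eta>0$, which keeps $W^{(k\text{-}{\rm LNN})}$ between two positive constants. For a KDE whose kernel is supported in the unit ball, nothing has changed.

A \emph{weight} is a bounded measurable function $w\ge0$ on $\Omega$, not almost everywhere zero, with $w(tz)=w(z)$ for all $t>0$. The main examples are $w=W^\beta$ with $W$ as in \eqref{eq:W}, where $K\ge0$ is bounded and is bounded away from zero on the unit ball. Define the \emph{score} $\xi(z)=\|z_k\|^{-d\beta}w(z)$, and let $\xi_i$ be the score of $X_i$. The \emph{base estimator} and its mean are
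\begin{equation}\label{eq:base}
\hJ_n=\frac1{B_m\,n^{\alpha}}\sum_{i=1}^n\xi_i,\qquad \theta_n=\E[\hJ_n].
\end{equation}
Here $B_m=\E[\xi^*]$, where $\xi^*$ is the score of the origin in a Poisson process of unit intensity. This is the universal constant of \cite{GOV17}, computed with $m$ neighbors. It is positive, and it is finite when $k>\beta$.

For $q\ge1$, we say that \emph{condition $(M_q)$} holds in either of two cases:
\begin{itemize}
\item $\alpha>1$, $k>q\beta$ and $\E[f(X)^{q\beta}]<\infty$;
\item $\alpha<1$, $q|\beta|<1$ and $\|X\|$ has finite moments of all orders.
\end{itemize}

\begin{thm}\label{thm:cons}
Let $w$ be any weight and $f$ any density. Under $(M_1)$, $\theta_n\to J_\alpha$. Under $(M_2)$, $\Var[\hJ_n]=O(1/n)$. If in addition $\alpha>1$, then $\Var[\hJ_n]\le CJ_{2\alpha-1}/n$ for all $n\ge m+2$, with $C$ independent of $f$.
\end{thm}

For $\alpha>1$, the integrability conditions are those of \cite{GOV17}. The conditions on $k$ become necessary once the ansatz is dropped. Indeed, the mass of a $k$-NN ball has density of order $u^{k-1}$ near zero, so $\E[\xi_i^q]=\infty$ if $k\le q\beta$ and $w$ is bounded below. For $\alpha<1$ some tail condition is needed \cite{PY11}, and we have not tried to optimize it. The proof in Section~\ref{sec:pf1} combines familiar tools: maximal functions as in \cite{JGH18}, local Poisson coupling as in \cite{PY13}, and the Efron--Stein inequality as in \cite{BD15,GOV17}.

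\section{Bias at Boundaries and Singularities}
\label{sec:bias}

\subsection{Tame densities}

``Subanalytic'' always means globally subanalytic. This includes all semialgebraic sets and functions, that is, those described by finitely many polynomial equations and inequalities. It also includes the restrictions of analytic functions to compact boxes. Subanalytic functions may be discontinuous and unbounded.

A \emph{power function} is a finite product $\one_A\prod_i\varphi_i^{a_i}$, where $A$ is subanalytic, the $\varphi_i$ are positive and subanalytic, and the $a_i$ are arbitrary real numbers. The \emph{power-constructible} functions \cite{CCRS24} form the real algebra generated by power functions and logarithms of positive subanalytic functions.

We call a density \emph{tame} if it is a finite sum $f=\sum_{\nu\ge1}g_\nu f_\nu$ with the following properties.
\begin{itemize}
\item[(T1)] Each $g_\nu$ is a positive Schwartz function, $g_\nu\asymp g_1$, and each ratio $\partial^\gamma g_\nu/g_\nu$ grows at most polynomially.
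\item[(T2)] Each $f_\nu$ is a power function.
\item[(T3)] Let $f_0=\sum_{\nu\ge1}f_\nu$, let $D$ be the interior of $\{f_0>0\}$, and let $p_0(x,r)=\int_{B(x,r)}f_0$. There is a power function $V$ with $p_0\asymp V$ on $D\times(0,1]$.
\end{itemize}
The $g_\nu$ are the smooth nonparametric part of $f$, and the $f_\nu$ carry the singularities. The set $\{f_0>0\}\setminus D$ is subanalytic with empty interior, so it is null. Condition (T3) concerns only the order of magnitude of the mass of a ball. The following densities are tame.
\begin{enumerate}
\item Finite Gaussian mixtures, with $f_0=1$ and $V=r^d$.
\item Densities $g\one_A\prod_j|P_j|^{a_j}$, with $g$ as in (T1), nonzero polynomials $P_j$ and real $a_j\ge0$. Here $A$ is a subanalytic set with $|A\cap B(x,r)|\ge cr^d$ for $x\in A$ and $r\le1$, such as a bounded semialgebraic Lipschitz domain. One can take $V=r^d\prod_j(\sup_{B(x,r)}|P_j|)^{a_j}$. The reason is that the fraction of a ball $B$ on which $|P_j|<\delta\sup_B|P_j|$ tends to zero with $\delta$, uniformly in $B$.
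\item Densities $\sum_\nu g_\nu\one_{A_\nu}$, where the $A_\nu$ form any finite subanalytic partition of such a set $A$.
\item Products of Beta and Gamma densities, and Dirichlet densities, with arbitrary positive parameters. Here $f_0=\prod_j\ell_j^{a_j}$ on the support, with $\ell_j$ affine and $a_j>-1$, and $V=r^d\prod_j(\ell_j(x)+r)^{a_j}$.
\item The uniform density on the cusp $\{0<x_1<1,\ 0<x_2<x_1^2\}$, with $V=r\min\{r,(x_1+r)^2\}$.
\end{enumerate}

We call a weight \emph{regular} if it is a $C^\infty$ function of finitely many bounded power-constructible functions on $\Omega$. The uniform kernel gives a constant weight, which is regular. The $k$-LNN weight is regular, and so is the KDE weight for any Schwartz kernel $K\ge0$ that is positive on the closed unit ball. To see this, note that a Schwartz function of $u$, extended by zero, is a smooth function of the bounded semialgebraic variable $u/\langle u\rangle$. Moreover $\sum_jK(u_j)$, $S_0$ and $\Sigma+\eta I$ are bounded below.

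\subsection{Expansion of the bias}

\begin{thm}\label{thm:bias}
Let $w$ be regular, let $f$ be tame, and assume $(M_1)$. For every $\sigma<\alpha$ there are a finite set $\mathcal L\subset(0,\infty)$ and polynomials $P_\lambda$ such that
\begin{equation}\label{eq:expansion}
\theta_n=J_\alpha+\sum_{\lambda\in\mathcal L}n^{-\lambda}P_\lambda(\log n)+O(n^{-\sigma}).
\end{equation}
\end{thm}

The proof, in Section~\ref{sec:pf2}, writes $\theta_n$ as a contour integral of a zeta function formed from the masses of $m$-NN balls. The exponents come from the poles of this function. Continuing such integrals by resolution of singularities goes back to Atiyah \cite{At70}. The additional difficulty here is that the mass of a ball is itself an integral, and in general it is not subanalytic.

The exponents in \eqref{eq:expansion} are not universal, even for the simplest kernel.

\begin{propo}\label{prop:continuum}
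Let $d\ge2$, $\alpha>1$ and $m=k>\beta$, and use the uniform kernel. Let $f\propto x_1^ae^{-\bx}\one\{x_1>0\}$. For every $a<0$ close enough to zero there is $c(a)>0$ such that
\[
\theta_n-J_\alpha\sim-c(a)\,n^{-\lambda(a)},\qquad \lambda(a)=\frac{1+a\alpha}{d+a}<\frac1d .
\]
\end{propo}

A fixed finite combination $\sum_iQ_i\theta_{2^in}$ with $\sum_iQ_i=1$ cancels this term only if $2^{-\lambda(a)}$ is a root of $\sum_iQ_i\zeta^i$. It therefore misses the rate $n^{-1/2}$ for all but finitely many of these $a$.

The next result gives the rate asked for in \cite{GOV17}, for the KDE based estimator with the Gaussian kernel exactly as defined there. That estimator uses $m=\lceil\log n\rceil$ neighbors but divides by $B_\infty=\lim_mB_m$. This mismatch dominates every other source of bias.

\begin{propo}\label{prop:original}
Let $f$ be tame and assume $(M_1)$. With the Gaussian kernel, the estimator $\hJ^{\rm (KDE)}_\alpha$ of \cite{GOV17} satisfies
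\[
\big|\E[\hJ^{\rm (KDE)}_\alpha]-J_\alpha\big|=\exp\big\{-(\kappa_d+o(1))(\log n)^{2/(d+2)}\big\},\qquad \kappa_d=\frac{d+2}{2}\,d^{-d/(d+2)}.
\]
\end{propo}

Both propositions are proved in Section~\ref{sec:pf4}.

\section{Adaptive Extrapolation with $k$-NN Bandwidth}
\label{sec:ae}

Along a geometric sequence of sample sizes, the sum in \eqref{eq:expansion} satisfies a linear recurrence with unknown coefficients. We evaluate the base estimator on subsamples of such sizes and fit the recurrence. Extrapolation with unknown ratios is the idea behind the Aitken--Shanks transformation \cite{Sh55}. Fitting a filter under a norm constraint, and comparing it with an oracle filter, follows Juditsky and Nemirovski \cite{JN09}. Sample sizes have been combined with \emph{known} exponents in \cite{DF17,WMB17}, and for nearest neighbor regression in \cite{Dem24}.

\subsection{Adaptively extrapolated estimator of $J_\alpha(X)$}

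Set
\[
\ell=\lceil\log\log n\rceil,\qquad \Lambda=2^{\ell/4},\qquad N_j=2^j\lfloor n8^{-\ell}\rfloor\quad(0\le j\le2\ell).
\]
For $n$ large enough that $N_0\ge m+2$, the estimator is computed in three steps.
\begin{enumerate}
\item For each $j$, draw $\lceil(n/N_j)^2\rceil$ independent uniformly random subsets of the sample, each of size $N_j$. Let $T_j$ be the average of the base estimator $\hJ_{N_j}$ over these subsets.
\item Let $\mathcal Q=\{Q\in\R^{\ell+1}:\sum_iQ_i=1,\ \sum_i|Q_i|\le\Lambda\}$, and solve the linear program
\begin{equation}\label{eq:LP}
\min_{Q\in\mathcal Q,\ \vartheta\in\R}\ \max_{0\le j\le\ell}\Big|\sum_{i=0}^\ell Q_iT_{i+j}-\vartheta\Big|.
\end{equation}
Let $\widehat\vartheta$ be the smallest optimal $\vartheta$.
\item Let $\JAE$ be the point of $[(1-1/\ell)T_{2\ell},(1+1/\ell)T_{2\ell}]$ closest to $\widehat\vartheta$.
\end{enumerate}
The base estimator is evaluated $(\log n)^{O(1)}$ times, always with the same $k$ and $m$. No step uses any information about $f$. The last step preserves consistency when $f$ is not tame.

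\begin{thm}\label{thm:eff}
Let $d\ge1$ and assume $(M_2)$. For every weight, $\JAE\to J_\alpha$ in $L_2$. If the weight is regular and $f$ is tame, then
\begin{equation}\label{eq:linear}
\E\Big[\Big(\JAE-J_\alpha-\frac\alpha n\sum_{i=1}^n\big(f(X_i)^{\alpha-1}-J_\alpha\big)\Big)^2\Big]=o\Big(\frac1n\Big).
\end{equation}
Consequently, with $v_\alpha=\alpha^2(J_{2\alpha-1}-J_\alpha^2)$,
\[
n\,\E\big[(\JAE-J_\alpha)^2\big]\to v_\alpha,\qquad \sqrt n\,(\JAE-J_\alpha)\Rightarrow\mathcal N(0,v_\alpha).
\]
\end{thm}

A tame density has moments of all orders (Lemma~\ref{lem:tame}). For such a density, $(M_2)$ says only that $\alpha>1/2$, $k>2(\alpha-1)$ and $v_\alpha<\infty$.

The constant $v_\alpha$ is the efficiency bound. For $h\in C_c^\infty(\R^d)$ and small $t$, the density proportional to $f(1+th)$ is again tame. The score functions $h-\E h(X)$ of these paths are dense among the centered functions in $L_2(f)$. Along each path, $J_\alpha$ has derivative $\E[\alpha(f(X)^\beta-J_\alpha)h(X)]$ at $t=0$. Hence \eqref{eq:linear} is an expansion with the efficient influence function. The estimator is therefore regular, and $v_\alpha$ is the local asymptotic minimax lower bound \cite[Section~25.3]{vdV98}.

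Averaging over subsets reduces the noise of every $T_j$, to first order, to the sum in \eqref{eq:linear}. The following deterministic lemma shows that the linear program does not amplify this common noise, because $y$ may be chosen to include it.

\begin{lemma}\label{lem:oracle}
For all real $T_0,\dots,T_{2\ell}$, all $Q\in\mathcal Q$ and all $y\in\R$,
\[
|\widehat\vartheta-y|\le2\Lambda\max_{0\le j\le\ell}\Big|\sum_{i=0}^\ell Q_iT_{i+j}-y\Big|.
\]
\end{lemma}

The theorem and the lemma are proved in Section~\ref{sec:pf3}.

\subsection{Adaptively extrapolated R\'enyi entropy estimator}

Let $\widehat H^{\rm (AE)}_\alpha=\log\JAE/(1-\alpha)$, with an arbitrary value if $\JAE=0$. Theorem~\ref{thm:eff} and the delta method give the following.

\begin{coro}
Under $(M_2)$, $\widehat H^{\rm (AE)}_\alpha\to H_\alpha(X)$ in probability. If the weight is regular and $f$ is tame, then
\[
\sqrt n\,\big(\widehat H^{\rm (AE)}_\alpha-H_\alpha(X)\big)\Rightarrow\mathcal N\Big(0,\ \frac{\alpha^2}{(\alpha-1)^2}\Big(\frac{J_{2\alpha-1}}{J_\alpha^2}-1\Big)\Big).
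\]
\end{coro}

\section{Discussion}
\label{sec:disc}

Neither a fixed $k$ nor an unknown boundary prevents efficient estimation of $J_\alpha$. The guarantee is asymptotic and holds for each tame density. We do not claim uniformity over the class. The oracle filter has a large norm when there are many small exponents, as happens in high dimension, so the required sample size may be very large. We have not run simulations.

Tame densities are infinitely differentiable away from their singularities, so the class does not contain the finite-smoothness classes of \cite{La96,BS23}. However, the proof of \eqref{eq:linear} uses tameness only through the properties of $f$ in Lemma~\ref{lem:tame}(a),(c) and through \eqref{eq:expansion} for a single $\sigma>1/2$. It applies to any other density with these properties. We do not know whether (T3) can be removed from Theorem~\ref{thm:eff}, and our results do not cover the $k$-LNN estimator with $\eta=0$.

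\section{Proof of Theorem~\ref{thm:cons}}
\label{sec:pf1}

We write $N\ge m+2$ for the sample size, since the results will later be applied to subsamples. Let $\rho_{j,i}$ be the distance from $X_i$ to its $j$-th nearest neighbor. Let $\Xi_N$ be the sum of the scores of the sample $X_1,\dots,X_N$, and put
\[
\Delta_N=\frac{\Xi_N-\Xi_{N-1}}{B_mN^\beta}.
\]
Let $\mathcal P$ be a Poisson process of unit intensity. Let $B_m\Delta^*$ be the total change in the scores when the origin is added to $\mathcal P$, including the score $\xi^*$ of the origin.

Cover $\R^d$ by $\gamma_d$ cones with nonempty interior, in each of which any two vectors make an angle less than $\pi/3$. If $u-x$ and $y-x$ lie in the same cone, then
\begin{equation}\label{eq:cone}
0<\|u-x\|\le\|y-x\|\quad\Longrightarrow\quad\|u-y\|<\|x-y\|.
\end{equation}
Hence a point is among the $m$ nearest neighbors of at most $m\gamma_d$ other points. In particular $\Delta^*$ is a finite sum. We use two lemmas, proved at the end of this section.

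\begin{lemma}\label{lem:moment}
Under $(M_q)$ there are $q'>q$ and a function $h$ with $\E[h(X)^q]<\infty$ such that, for $j\in\{k,k+1\}$ and $N\ge k+2$,
\[
\E\big[(N\rho_{j,N}^d)^{-q'\beta}\mid X_N=x\big]\le Ch(x)^{q'}.
\]
If $\alpha>1$, then $\E[h(X)^q]\le CJ_{1+q\beta}$, and the constants do not depend on $f$.
\end{lemma}

\begin{lemma}\label{lem:couple}
Let $f(x)>0$ and $R>0$. Given $X_N=x$, the sample can be coupled with $\mathcal P$ so that $(N^{-\beta}\xi_N,\Delta_N)=f(x)^\beta(\xi^*,\Delta^*)$, except with probability at most
\begin{equation}\label{eq:fail}
2p(x,3R)+N\int_{B(x,3R)}|f(y)-f(x)|\,dy+\gamma_d2^me^{-cNR^df(x)}.
\end{equation}
Here $c$ depends only on $d$.
\end{lemma}

\subsection{Proof of Asymptotic Unbiasedness}

Let $x$ be a Lebesgue point of $f$ with $f(x)>0$ and $h(x)<\infty$. Take $R=AN^{-1/d}$ in \eqref{eq:fail}, and let $N\to\infty$ and then $A\to\infty$. This shows that, given $X_N=x$, the variable $N^{-\beta}\xi_N$ converges in law to $f(x)^\beta\xi^*$. Since $w$ is bounded, Lemma~\ref{lem:moment} with $q=1$ gives uniform integrability. Therefore
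\[
\E[N^{-\beta}\xi_N\mid X_N=x]\to B_mf(x)^\beta .
\]
The left side is at most $Ch(x)$. Dominated convergence gives $\theta_N=\E[N^{-\beta}\xi_N]/B_m\to J_\alpha$.

\subsection{Proof of the Variance}

Assume $(M_q)$. For $i<N$, the score of $X_i$ is at most $\bar\xi_i=C(\rho_{k,i}^{-d\beta}+\rho_{k+1,i}^{-d\beta})$, both before and after $X_N$ is deleted. It changes only on the event $A_i$ that $X_N$ is among the $m$ nearest neighbors of $X_i$. At most $m\gamma_d$ of these events occur, so
\[
|\Xi_N-\Xi_{N-1}|^q\le C\Big(\xi_N^q+\sum_{i<N}\one_{A_i}\bar\xi_i^q\Big).
\]
The variable $\bar\xi_i$ is symmetric in the points other than $X_i$. Thus $\E[\one_{A_i}\bar\xi_i^q]=\frac m{N-1}\E[\bar\xi_i^q]$. Lemma~\ref{lem:moment} and Jensen's inequality now give
\begin{equation}\label{eq:Deltamoment}
\E|\Delta_N|^q\le C\,\E[h(X)^q].
\end{equation}
By the Efron--Stein inequality, $\Var[\Xi_N]\le N\,\E[(\Xi_N-\Xi_{N-1})^2]$. Equivalently, $\Var[\hJ_N]\le\E[\Delta_N^2]/N$. Taking $q=2$ completes the proof.

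\subsection{Proof of Lemma~\ref{lem:moment}}

Write $\rho=\rho_{j,N}$. Given $X_N=x$, the variable $U=p(x,\rho)$ has law ${\rm Beta}(j,N-j)$. Hence $\E[(NU)^t]$ is bounded in $N$ for each $t>-j$, and so is $\E[(1-U)^{-1/2}]$.

Suppose $\alpha>1$, and let $f^*(x)=\sup_{r>0}r^{-d}p(x,r)$. Then $\rho^{-d}\le f^*(x)/U$. Take $h=(f^*)^\beta$ and $q<q'<k/\beta$. By H\"older's inequality and the Hardy--Littlewood maximal theorem, $\int f(f^*)^{q\beta}\le C\int f^{1+q\beta}$.

Suppose $\alpha<1$. For any $a>0$, Markov's inequality gives $1-p(x,t)\le C\bx^{4a}t^{-4a}$, and so
\begin{equation}\label{eq:markov}
\max(1,t)^a\le C\bx^a(1-p(x,t))^{-1/4}.
\end{equation}
Let $f_*(x)=\inf_{0<r\le1}r^{-d}p(x,r)$. Then $\rho^d\le\max(1,\rho)^dU/f_*(x)$. By \eqref{eq:markov} and the Cauchy--Schwarz inequality, the conditional bound holds for every $q'$ with $h=(\bx^d/f_*)^{|\beta|}$.

It remains to bound the moments of $h$. For $T\ge1$, the Besicovitch covering theorem covers $\{\|x\|\le T,\ f_*(x)<\delta\}$ with bounded overlap by balls of radius $r\le1$ and mass less than $\delta r^d$. This set therefore has probability at most $C\delta T^d$. Take $T$ to be a small negative power of $\delta$, and use the moments of $X$. We get $\Pr(f_*(X)<\delta)\le C_t\delta^t$ for every $t<1$. Since $q|\beta|<1$, H\"older's inequality gives $\E[h(X)^q]<\infty$.

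\subsection{Proof of Lemma~\ref{lem:couple}}

Let $B=B(x,3R)$ and $\pi=p(x,3R)$. The laws ${\rm Bin}(N-1,\pi)$ and ${\rm Poi}((N-1)\pi)$ are within total variation distance $\pi$ \cite{BH84}. The same then holds for the other sample points in $B$ and a Poisson process on $B$ of intensity $(N-1)f$. The total variation distance between two Poisson processes is at most the $L_1$ distance between their intensities. So the other sample points can be made to agree in $B$ with $x+(Nf(x))^{-1/d}\mathcal P$, at the cost of the first two terms of \eqref{eq:fail}.

We have $\Pr({\rm Poi}(t)\le m)\le2^me^{-t/2}$. Thus, at the cost of the third term, each cone with apex $x$ contains $m+1$ of these points within distance $R$ of $x$. By \eqref{eq:cone}, adding $x$ then changes no score outside $B(x,R)$, in either configuration. Every point in $B(x,R)$ has its $m$ nearest neighbors in $B$, with or without $x$. Hence the score of $x$ and the total change of the scores are the same in the two configurations. The identity $\xi(tz)=t^{-d\beta}\xi(z)$ finishes the proof.

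\section{Proof of Theorem~\ref{thm:bias}}
\label{sec:pf2}

We use three published results.
\begin{itemize}
\item[(F1)] \emph{Integration} \cite[Theorem~2.4]{CCRS24}. If $\phi(x,v)$ is power-constructible and is integrable in $v$ for each $x$, then $\int\phi(x,v)\,dv$ is power-constructible.
\item[(F2)] \emph{Rectilinearization} \cite[Theorem~1.5, with no parameters]{CM13}. Take finitely many positive subanalytic functions on a subanalytic set. Up to a null set, this set is a finite disjoint union of images of sets $U\times(0,1)^l$ under analytic isomorphisms, with $U$ bounded and open (either factor may be absent). In the coordinates $(t,y)\in U\times(0,1)^l$, each of the functions, and the absolute Jacobian, has the form $y^au(t,y)$. Here $y^a=\prod_iy_i^{a_i}$, and $u$ is positive and analytic near the closure of $U\times(0,1)^l$.
\item[(F3)] \emph{Monotonicity.} Power functions are definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{DMM94}. So for a given power function, every line splits into a bounded number of points and intervals on which the function is monotone.
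\end{itemize}
By applying (F2) to their factors, we can also bring positive power functions to the form $y^au$, with real $a$. The next two lemmas are proved at the end of the section.

\begin{lemma}\label{lem:tame}
Let $f$ be tame.
\begin{itemize}
\item[(a)] If $f\in L_q$ with $1\le q<\infty$, then $\bx^{-L}f_0\in L_q\cap L_{q'}$ for some $L$ and some $q'>q$. In particular $f\in L_{q'}$, and $X$ has moments of all orders.
\item[(b)] For some $L_0\ge1$, $p_0(x,r)\ge c(r/\bx)^{L_0}$ on $D\times(0,1]$.
\item[(c)] For some $\eps_0>0$, $\|f(\cdot+v)-f\|_1\le C\|v\|^{\eps_0}$ for all $v$.
\end{itemize}
\end{lemma}

Let $\mathcal S=\{s\in\mathbb C:0<\Re s<m+1\}$. Call a meromorphic function on $\mathcal S$ \emph{moderate} if, in each closed substrip, it has finitely many poles, all real, and grows at most polynomially as $|\Im s|\to\infty$.

\begin{lemma}\label{lem:cont}
Let $F\ge0$ and $V>0$ be power functions on a subanalytic set $\mathcal E$. Let $\phi$ be a finite vector of bounded power-constructible functions on $\mathcal E$. Let $\Phi(s,v)$ be smooth in $(s,v)$ and holomorphic in $s\in\mathcal S$. Suppose that $\Phi$ and each of its $v$-derivatives grow at most polynomially in $|s|$, uniformly on closed substrips and on compact sets of $v$. If $\int_{\mathcal E}FV^{-s}<\infty$ for $s$ in some interval $(0,s_0)$, then $\int_{\mathcal E}FV^{-s}\Phi(s,\phi)$ extends to a moderate function.
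\end{lemma}

\subsection{Continuation of the Zeta Function}

For $(x,z)\in D\times\Omega$, put $r=\|z_m\|$, $p_j=p(x,\|z_j\|)$ and $A=f(x)\xi(z)\prod_{j=1}^mf(x+z_j)$. Define
\[
Z(s)=\int_{D\times\Omega}A\,p_m^{-s}\,dz\,dx .
\]
We show that this integral converges absolutely for $0<\Re s<m-\beta_+$ and extends to a moderate function.

Write $g=g_1$, and let $\Pi(x)$ denote a bound $C\bx^C$ that may change from line to line. Let $f_0^*(x)=\sup_{0<t\le1}t^{-d}p_0(x,t)$. For large $L$,
\begin{equation}\label{eq:weighted}
p_0(x,1)\le\Pi(x),\qquad \int\bx^{-L}f_0\,(1+f_0^*)^{\beta_+}\,dx<\infty .
\end{equation}
This follows from Lemma~\ref{lem:tame}(a) with $q=1$. When $\alpha>1$, we also use that lemma with $q=\alpha$, and apply the maximal theorem to the weighted function it provides.

\medskip\noindent{\bf Step 1: Taylor approximation of the smooth factors.}
Fix an integer $\tau\ge L_0(1+\beta_+)$. Let $h_{\nu\gamma}=\partial^\gamma g_\nu/(\gamma!\,g)$ for $|\gamma|<\tau$. By (T1), these functions and all their derivatives grow at most polynomially. Also by (T1), there is a semialgebraic function $r_0(x)=c\bx^{-L_1}\le1$ such that, for $\|v\|\le r_0(x)$,
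\[
g_\nu(x+v)\asymp g(x),\qquad
\Big|\frac{g(x)\sum_\gamma h_{\nu\gamma}(x)v^\gamma}{g_\nu(x+v)}-1\Big|\le\frac12\Big(\frac{\|v\|}{r_0(x)}\Big)^\tau .
\]
Let $\mathcal E=\{(x,z)\in D\times\Omega:r<r_0(x)\}$. On $\mathcal E$, define $\widetilde A$ and $\widetilde p$ from $A$ and $p_m$ by replacing every occurrence of $f(x+v)$ with $g(x)\sum_{\nu,\gamma}h_{\nu\gamma}(x)v^\gamma f_\nu(x+v)$. Each replacement has relative error at most $\frac12(r/r_0)^\tau$. Hence, for $s\in\mathcal S$,
\begin{equation}\label{eq:remainder}
\big|Ap_m^{-s}-\one_{\mathcal E}\widetilde A\,\widetilde p^{\,-s}\big|\le C(1+|s|)\,A\,p_m^{-\Re s}\min(1,r/r_0)^\tau .
\end{equation}

\medskip\noindent{\bf Step 2: The remainder is holomorphic.}
Lemma~\ref{lem:tame}(b) gives $p_m\ge cg(x)(\min(r,r_0)/\bx)^{L_0}$. Therefore
\[
\min(1,r/r_0)^\tau\le\Pi(x)\min(1,p_m/g(x))^{1+\beta_+}.
\]
If $\|z_k\|\le r_0$, then $p_k\le Cg(x)f_0^*(x)\|z_k\|^d$. Otherwise $\|z_k\|^{-d}\le\Pi(x)$. In both cases,
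\[
\|z_k\|^{-d}\le\Pi(x)(1+f_0^*(x))\,\frac{p_m}{p_k}\max(1,g(x)/p_m).
\]
We use this bound when $\beta>0$, and \eqref{eq:markov} when $\beta<0$. For any $0<\omega<\omega'<1$ we obtain
\[
\xi(z)\min(1,r/r_0)^\tau\le\Pi(x)(1+f_0^*(x))^{\beta_+}\Big(\frac{p_m}{p_k}\Big)^{\beta_+}(1-p_m)^{-1/4}\Big(\frac{p_m}{g(x)}\Big)^{\omega'}.
\]
The map $z_j\mapsto p_j$ sends $f(x+z_j)\,dz_j$ to Lebesgue measure on $[0,1]$. Since $k>\beta_+$, the integral of $(p_m/p_k)^{\beta_+}$ over $p_1<\dots<p_{m-1}<p_m$, with $p_m$ fixed, is $Cp_m^{m-1}$. Thus
\[
\int A\,p_m^{-m-\omega}\min(1,r/r_0)^\tau\le\int\Pi\,g^{1-\omega'}f_0\,(1+f_0^*)^{\beta_+}dx\ \int_0^1u^{\omega'-\omega-1}(1-u)^{-1/4}du .
\]
This is finite by \eqref{eq:weighted} and the rapid decay of $g$. Now $p_m\le1$, and $\omega<1$ is arbitrary. So the integral of the difference in \eqref{eq:remainder} is holomorphic on $\mathcal S$, and is $O(1+|s|)$ on closed substrips.

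\medskip\noindent{\bf Step 3: The main part is moderate.}
On $\mathcal E$, define
\[
\phi_{\nu\gamma}=\frac1{V(x,r)}\int_{\|v\|<r}v^\gamma f_\nu(x+v)\,dv,\qquad Y=\sum_{\nu,\gamma}h_{\nu\gamma}(x)\phi_{\nu\gamma}.
\]
The $\phi_{\nu\gamma}$ are power-constructible by (F1) and bounded by (T3). We have $\widetilde p=gVY$ and $\widetilde p\asymp p_m\asymp gV$, so $Y\asymp1$. Choose a real $\chi\in C_c^\infty(\R)$ that equals the logarithm on the range of $Y$. Put $z_0=0$. Then $\widetilde A\,\widetilde p^{\,-s}$ is the sum, over $(\nu_0,\dots,\nu_m)$, of the terms $FV^{-s}\Phi$ with
\[
F=\bx^{-L}\|z_k\|^{-d\beta}\prod_{j=0}^mf_{\nu_j}(x+z_j),\qquad
\Phi=\bx^Lg(x)^{m+1-s}e^{-s\chi(Y)}\,w(z)\prod_{j=0}^m\sum_\gamma h_{\nu_j\gamma}(x)z_j^\gamma .
\]

Regard $\Phi$ as a function of independent variables: $x$, $z$, the $\phi_{\nu\gamma}$, and the bounded functions through which the regular weight $w$ is expressed. When the variables other than $x$ stay in a compact set, each derivative of $\Phi$ is at most $(1+|s|)^C\Pi(x)g(x)^{m+1-\Re s}$. This decays rapidly in $x$ on closed substrips. Replace $x$ by the bounded variable $x/\bx$, and extend $\Phi$ by zero outside the open unit ball. The resulting function satisfies the assumptions of Lemma~\ref{lem:cont}.

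It remains to check that $\int_{\mathcal E}FV^{-s}<\infty$ for $0<s<m-\beta_+$. Use $f_\nu\le f_0$, $V\asymp p_0$ and $\|z_k\|^{-d\beta}\le(f_0^*(x)/p_0(x,\|z_k\|))^{\beta_+}$, and change variables to $p_0(x,\|z_j\|)$. This gives the bound
\[
C\int\bx^{-L}f_0\,(f_0^*)^{\beta_+}\int_0^{p_0(x,1)}u^{m-1-\beta_+-s}\,du\,dx .
\]
By \eqref{eq:weighted}, it is finite for a large $L$ that does not depend on $s$. Lemma~\ref{lem:cont} and Step~2 now prove both claims about $Z$.

\subsection{Proof of the Expansion}

The joint density of the $m$ nearest neighbors gives
\[
\theta_N=\frac{(N-1)!}{B_mN^\beta(N-1-m)!}\int_{D\times\Omega}A\,(1-p_m)^{N-1-m}\,dz\,dx .
\]
The Mellin transform of $(1-u)^{N-1-m}$ on $(0,1)$ is $\Gamma(s)\Gamma(N-m)/\Gamma(N-m+s)$. By Mellin inversion and Fubini's theorem, for $0<s_0<m-\beta_+$,
\[
\theta_N=\frac1{2\pi iB_m}\int_{\Re s=s_0}Z(s)G_N(s)\,ds,\qquad G_N(s)=\frac{\Gamma(N)\Gamma(s)}{N^\beta\,\Gamma(N-m+s)} .
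\]
The function $G_N$ is a constant divided by $s(s+1)\cdots(s+N-m-1)$. Hence, for each fixed $b$ and all large $N$,
\[
|G_N(s)|\le C_b\,G_N(\Re s)(1+|s|)^{-b}\qquad(s\in\mathcal S).
\]
Stirling's series gives an asymptotic expansion
\begin{equation}\label{eq:stirling}
G_N(s)\sim\Gamma(s)N^{m-\beta-s}\sum_{j\ge0}a_j(s)N^{-j},
\end{equation}
uniformly on compact subsets of $\mathcal S$, with polynomials $a_j$.

Put $s_1=m-\beta+\sigma$, so that $s_1<m+1$. By increasing $\sigma$, we may assume that $s_1>s_0$ and that $s_1$ is not a pole of $Z$. Since $Z$ is moderate, we can move the contour to $\Re s=s_1$. The new integral is $O(G_N(s_1))=O(N^{-\sigma})$.

Finitely many poles are crossed, and all are real. Integrate \eqref{eq:stirling} against $Z$ on a small circle around each of them. Up to $O(N^{-\sigma})$, each residue is a finite sum of terms $N^{-\lambda}P_\lambda(\log N)$ with $\lambda$ real. Finally, $\theta_N\to J_\alpha$ by Theorem~\ref{thm:cons}. After equal exponents are collected, this forces $P_\lambda=0$ for $\lambda<0$ and $P_0=J_\alpha$, which proves \eqref{eq:expansion}.

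\subsection{Proof of Lemma~\ref{lem:tame}}

(a) Each $f_\nu$ is locally in $L_q$. Apply (F2) to $\{f_\nu>0\}$, so that on each piece $f_\nu\asymp y^a$, $\bx^{-1}\asymp y^e$, and the Jacobian is $\asymp y^b$. Since $\bx^{-1}$ is bounded, all $e_i\ge0$. The function $(\bx^{-L}f_\nu)^{q'}$ is integrable on the piece exactly when
\[
q'(a_i+Le_i)+b_i>-1\quad\text{for all }i.
\]
If $e_i>0$, this holds for large $L$. If $e_i=0$, the region where all other $y_j\ge1/2$ has bounded image. Local integrability then gives $qa_i+b_i>-1$, and this inequality persists for $q'$ slightly larger than $q$. The remaining claims follow from the rapid decay of $g_1$.

(b) Apply (F2) to $D\times(0,1)$, so that $V\asymp y^a$ and $r/\bx\asymp y^e$ with all $e_i\ge0$. Suppose $e_i=0$, and let $y_i\to0$ with the other coordinates fixed. Then $(x,r)$ stays in a compact subset of $\overline D\times(0,1]$. There $p_0$ is continuous and positive, so $a_i\le0$. Hence $a_i\le L_0e_i$ for all $i$ when $L_0$ is large. This proves the bound almost everywhere, and continuity of $p_0$ extends it to all of $D\times(0,1]$.

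(c) By (F3), $\min(f_\nu,T)$ has total variation at most $CT$ on every line. Since $g_\nu$ is a Schwartz function, $u=g_\nu\min(f_\nu,T)$ satisfies $\|u(\cdot+v)-u\|_1\le CT\|v\|$, as one sees by integrating over the lines parallel to $v$. By (a) with $q=1$, we have $\|g_\nu f_\nu-u\|_1\le CT^{1-q'}$ for some $q'>1$. Take $T=\|v\|^{-1/q'}$.

\subsection{Proof of Lemma~\ref{lem:cont}}

Apply (F2), on $\{F>0\}$, to all the positive subanalytic functions from which $F$, $V$ and $\phi$ are built. It suffices to treat one piece $U\times(0,1)^l$. There $FV^{-s}$ times the Jacobian equals $y^{a-sb}u_1e^{-su_2}$, with $u_1\asymp1$. Each component of $\phi$ is a finite sum of terms
\begin{equation}\label{eq:terms}
u(t,y)\prod_{i=1}^ly_i^{c_i}(\log y_i)^{j_i}.
\end{equation}
All the coefficients $u,u_1,u_2$ extend to smooth real functions on the whole space.

Call a pair $(c,j)$ \emph{bad} if $c<0$, or if $c=0$ and $j>0$. We first remove all bad pairs from \eqref{eq:terms}. Fix $i$. Expand each coefficient $u$ in $y_i$ at zero, far enough that the remainder term carries a positive total power of $y_i$. The terms with a bad pair in position $i$ then add up to
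\[
\sum_{(c,j)\text{ bad}}y_i^c(\log y_i)^jH_{c,j},
\]
where the $H_{c,j}$ do not depend on $y_i$. Let $y_i\to0$ with the other variables fixed. All the other terms stay bounded, and so does $\phi$. Distinct bad pairs have distinct unbounded orders of growth, so every $H_{c,j}$ vanishes. We delete these terms. This creates no new pair in any other position, so we can repeat it for $i=1,\dots,l$.

Let $e_i=e_i(y_i)$ be the finite vector that consists of $y_i$ and the remaining functions $y_i^c(\log y_i)^j$ with $c>0$. Then $\|e_i\|\le Cy_i^\eps$, and $\phi$ is a smooth function of $(t,e_1,\dots,e_l)$. The integral over the piece takes the form
\[
\int_U\int_{(0,1)^l}y^{a-sb}\,\Psi(s,t,e_1,\dots,e_l)\,dy\,dt,
\]
where $\Psi$ has the same smoothness, holomorphy and growth properties as $\Phi$. The integrability assumption says that $a_i-sb_i>-1$ for all $i$ and $0<s<s_0$.

Choose an integer $M$ with $a_i-b_i\Re s+\eps M>0$ for all $i$ and all $s\in\mathcal S$. Apply Taylor's formula at zero, with integral remainder, in $e_1,\dots,e_l$ in turn. This gives
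\[
\Psi=\sum_{|\gamma_1|,\dots,|\gamma_l|\le M}e_1^{\gamma_1}\cdots e_l^{\gamma_l}\,\Psi_\gamma ,
\]
where $\Psi_\gamma$ does not depend on $e_i$ if $|\gamma_i|<M$. Each $\Psi_\gamma$ is holomorphic in $s$ and polynomially bounded on closed substrips, uniformly over the piece.

Consider one term of this sum. If $|\gamma_i|<M$, the integral in $y_i$ factors out and has the form
\[
\int_0^1y^{a_i-sb_i+c}(\log y)^j\,dy=\frac{(-1)^jj!}{(a_i-sb_i+c+1)^{j+1}},\qquad c\ge0 .
\]
The denominator is positive for $0<s<s_0$, so this is a rational function with at most one pole, which is real. The remaining integral is over $t$ and the $y_i$ with $|\gamma_i|=M$. By the choice of $M$, it is holomorphic on all of $\mathcal S$ and polynomially bounded on closed substrips. Each term is therefore moderate.

\section{Proof of Theorem~\ref{thm:eff}}
\label{sec:pf3}

The variable $T_{2\ell}$ is an average of variables distributed as $\hJ_{N_{2\ell}}$. So $T_{2\ell}\to J_\alpha$ in $L_2$ by Theorem~\ref{thm:cons}. Since $|\JAE-T_{2\ell}|\le T_{2\ell}/\ell$, the first claim follows.

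From now on $w$ is regular and $f$ is tame. Put
\[
\psi=\alpha(f^\beta-J_\alpha),\qquad \bar\psi_n=\frac1n\sum_{i=1}^n\psi(X_i).
\]
We need a rate for the coupling.

\begin{lemma}\label{lem:rate}
Let $f$ be tame. For a suitable $R=R_N$, the coupling of Lemma~\ref{lem:couple} fails with unconditional probability $O(N^{-\eps})$, uniformly in $m\le1+\log N$.
\end{lemma}

\subsection{Linearization of the Subsample Averages}

By Lemma~\ref{lem:tame}(a), condition $(M_q)$ holds for some $q>2$. So \eqref{eq:Deltamoment} bounds $\Delta_N$ in $L_q$. In the coupling, $\mathcal P$ is independent of $X_N$, because its conditional law does not depend on $x$. By Lemma~\ref{lem:rate}, $\Delta_N$ converges in law to $f(X)^\beta\Delta^*$. By Fatou's lemma, this limit is also in $L_q$. H\"older's inequality on the event that the coupling fails gives
\begin{equation}\label{eq:DeltaL2}
\|\Delta_N-f(X_N)^\beta\Delta^*\|_2\le CN^{-\eps}.
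\end{equation}

We next show that $\E[\Delta^*]=\alpha$. By the definition of $\Delta_N$ and by \eqref{eq:DeltaL2},
\[
N^\alpha\theta_N-(N-1)^\alpha\theta_{N-1}=N^{\alpha-1}\E[\Delta_N]=N^{\alpha-1}\big(J_\alpha\E[\Delta^*]+o(1)\big).
\]
Summing over $N$ gives $\theta_N\to J_\alpha\E[\Delta^*]/\alpha$. Theorem~\ref{thm:cons} then identifies $\E[\Delta^*]=\alpha$.

Let $\psi_N(x)=N(\E[\hJ_N\mid X_N=x]-\theta_N)$. Since $\Xi_{N-1}$ is independent of $X_N$, we have $\psi_N(x)=\E[\Delta_N\mid X_N=x]-\E[\Delta_N]$. Hence \eqref{eq:DeltaL2} yields
\begin{equation}\label{eq:psi}
\|\psi_N(X)-\psi(X)\|_2\le CN^{-\eps}.
\end{equation}

Let $U_N$ be the average of $\hJ_N$ over all subsets of size $N$ of the $n$ samples. In its Hoeffding decomposition \cite[Chapters~11--12]{vdV98}, the linear term is $n^{-1}\sum_i\psi_N(X_i)$. The variance of the term of order $j$ is $\binom Nj/\binom nj\le(N/n)^j$ times the variance of the term of order $j$ of $\hJ_N$. So the terms of order at least two have total variance at most $(N/n)^2\Var[\hJ_N]$.

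Replacing $U_N$ by an average over $\lceil(n/N)^2\rceil$ random subsets adds a mean squared error of at most $(N/n)^2\Var[\hJ_N]$ as well. By Theorem~\ref{thm:cons}, both errors are at most $CN/n^2$. Now $n/(\log n)^C\le N_j\le n2^{-\ell}$. Together with \eqref{eq:psi}, this gives
\begin{equation}\label{eq:T}
T_j=\theta_{N_j}+\bar\psi_n+e_j,\qquad \max_{0\le j\le2\ell}\|e_j\|_2\le C2^{-\ell/2}n^{-1/2}.
\end{equation}

\subsection{Removal of the Bias}

Condition $(M_2)$ implies $(M_1)$ and $\alpha>1/2$. Apply Theorem~\ref{thm:bias} with $1/2<\sigma<\alpha$, discard any zero polynomials, and define
\[
\sum_iQ_i\zeta^i=\prod_{\lambda\in\mathcal L}\Big(\frac{\zeta-2^{-\lambda}}{1-2^{-\lambda}}\Big)^{1+\deg P_\lambda}.
\]
The coefficients $Q_i$ sum to one and do not depend on $n$. Padded with zeros, they lie in $\mathcal Q$ for all large $n$. They annihilate each sequence $j\mapsto N_j^{-\lambda}P_\lambda(\log N_j)$, because this sequence is $2^{-\lambda j}$ times a polynomial in $j$ of degree $\deg P_\lambda$.

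Put $y=J_\alpha+\bar\psi_n$. By \eqref{eq:expansion} and \eqref{eq:T},
\[
\max_{0\le j\le\ell}\Big|\sum_iQ_iT_{i+j}-y\Big|\le C\Big(N_0^{-\sigma}+\max_{0\le j\le2\ell}|e_j|\Big).
\]
Lemma~\ref{lem:oracle} gives
\[
\|\widehat\vartheta-y\|_2\le C2^{\ell/4}\big(N_0^{-\sigma}+\sqrt\ell\,2^{-\ell/2}n^{-1/2}\big)=o(n^{-1/2}).
\]

It remains to account for the projection in the last step of the estimator. The error $|\JAE-y|$ is at most $|\widehat\vartheta-y|$ plus the distance from $y$ to the interval. Let $b=\theta_{N_{2\ell}}-J_\alpha$. By Theorem~\ref{thm:bias}, $b=O(n^{-\eps})$, so $2|b|\le J_\alpha/\ell$ for large $n$. The distance from $y$ to the interval is then
\[
\big(|T_{2\ell}-y|-T_{2\ell}/\ell\big)_+\le\big(2|b|+2|e_{2\ell}|+|\bar\psi_n|/\ell-J_\alpha/\ell\big)_+\le2|e_{2\ell}|+|\bar\psi_n|/\ell .
\]
This is $o(n^{-1/2})$ in $L_2$, which proves \eqref{eq:linear}. The remaining claims follow from $\Var[\psi(X)]=v_\alpha$ and the central limit theorem.

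\subsection{Proof of Lemma~\ref{lem:oracle}}

Let $\delta$ be the maximum in the statement, and let $(\widehat Q,\widehat\vartheta)$ solve \eqref{eq:LP}. The pair $(Q,y)$ is feasible, so the optimal value is at most $\delta$. Consider $S=\sum_{i,j=0}^\ell\widehat Q_iQ_jT_{i+j}$. Summing first over $i$ gives $|S-\widehat\vartheta|\le\delta\sum_j|Q_j|\le\Lambda\delta$. Summing first over $j$ gives $|S-y|\le\delta\sum_i|\widehat Q_i|\le\Lambda\delta$. The triangle inequality finishes the proof.

\subsection{Proof of Lemma~\ref{lem:rate}}

Define $R$ by $NR^d=N^\delta$, with $\delta>0$ small. By Lemma~\ref{lem:tame}(a), $f\in L_{q'}$ for some $q'>1$. Hence $\sup_xp(x,3R)$ and $\Pr(f(X)>N^\delta)$ are $O(N^{-\eps})$. Also $\Pr(f(X)<t)\le c_dT^dt+\Pr(\|X\|>T)$ for every $T$, so $\Pr(f(X)<N^{-\delta/2})=O(N^{-\eps})$.

On the set where $N^{-\delta/2}\le f(x)\le N^\delta$, the third term of \eqref{eq:fail} is at most $CN\exp(-cN^{\delta/2})$. By Lemma~\ref{lem:tame}(c), the integral of the second term against $f$ over this set is at most
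\[
N^{1+\delta}\int_{\|v\|\le3R}\|f(\cdot+v)-f\|_1\,dv\le CN^{2\delta-(1-\delta)\eps_0/d}.
\]
The exponent is negative when $\delta$ is small.

\section{Proof of Propositions~\ref{prop:continuum} and~\ref{prop:original}}
\label{sec:pf4}

\subsection{Proof of Proposition~\ref{prop:continuum}}

Let $-1/(2\alpha)\le a<0$ and $\lambda=\lambda(a)$. Write $f=x_1^ag$ on $\{x_1>0\}$, with $g\propto e^{-\bx}$. Let $r=r(x,u)$ solve $p(x,r)=u$. Let $M=u/(c_dr^d)$ be the average of $f$ over that ball, and set
\[
b(u)=\int f(x)\big(M^\beta-f(x)^\beta\big)\,dx .
\]
The mass of the $k$-NN ball has law ${\rm Beta}(k,n-k)$, and the score is a constant times $(M/u)^\beta$. Absorbing $u^{-\beta}$ into the Beta density gives
\[
\theta_n=\frac{\Gamma(n)}{n^\beta\Gamma(n-\beta)}\big(J_\alpha+\E[b(U)]\big),\qquad U\sim{\rm Beta}(k-\beta,n-k).
\]
The prefactor is $1+O(1/n)$. The function $b$ is bounded, since $M\le Cx_1^a$. So it suffices to show that $u^{-\lambda}b(u)$ has a finite negative limit as $u\to0$.

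Let $r_*=\min(1,x_1/2)$. For $\|v\|\le r_*$, the ratio $f(x+v)/f(x)$ is bounded below and equals $1+O(\|v\|/r_*)$. Hence
\[
|M^\beta-f(x)^\beta|\le Cx_1^{a\beta}\min(1,r/r_*),\qquad u\ge cf(x)\min(r,r_*)^d .
\]
Put $u=\delta^{d+a}$ and $x=(\delta t,x')$, so that $u^\lambda=\delta^{1+a\alpha}$. In the variables $(t,x')$, the integrand of $u^{-\lambda}b(u)$ is bounded in absolute value by
\[
C(1+x_1)g(x)^{1-1/d}\,t^{a\alpha}\min(1,t^{-1-a/d})\le Ce^{-\|x'\|/4}\,t^{a\alpha}\min(1,t^{-1-a/d}).
\]
This is integrable, because $a\alpha>-1$ and $a(\alpha-1/d)<0$.

Let $\Psi_a(\varrho)$ be the average of $(1+\varrho v_1)^a\one\{1+\varrho v_1>0\}$ over the unit ball. Let $\varrho_a(t)$ solve $c_dt^{d+a}\varrho^d\Psi_a(\varrho)=1$. As $\delta\to0$, the ratio $r/x_1$ tends to $\varrho_a(g(0,x')^{1/(d+a)}t)$. By dominated convergence and a rescaling of $t$,
\[
u^{-\lambda}b(u)\to I(a)\int g(0,x')^{\alpha-\lambda}\,dx',\qquad
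I(a)=\int_0^\infty t^{a\alpha}\big(\Psi_a(\varrho_a(t))^\beta-1\big)\,dt .
\]

Two bounds hold uniformly for $-1/(2\alpha)\le a\le0$. By symmetry of the ball, $|\Psi_a(\varrho)^\beta-1|\le C\min(1,\varrho^2)$. Since $\Psi_a(\varrho)\asymp(1+\varrho)^a$, we also have $\varrho_a(t)\le Ct^{-3/4}$ for $t\ge1$. The integrand of $I(a)$ is thus dominated by $C\min(t^{-1/2},t^{-3/2})$, so $I$ is continuous at $a=0$. Finally $I(0)<0$, since $\Psi_0(\varrho)\le1$ with strict inequality for $\varrho>1$. Hence $I(a)<0$ for $a$ near zero.

\subsection{Proof of Proposition~\ref{prop:original}}

Let $m=\lceil\log n\rceil$, so that $w\le Cm^{\beta_+}$. By Lemma~\ref{lem:tame}(a), condition $(M_q)$ holds for some $q>1$. Both $n^{-\beta}\xi_n$ and $f(X_n)^\beta\xi^*$ then have $L_q$ norm $O(m^{\beta_+})$, the former by Lemma~\ref{lem:moment}. Lemma~\ref{lem:rate} and H\"older's inequality give
\[
\E[\hJ^{\rm (KDE)}_\alpha]=\frac{B_m}{B_\infty}J_\alpha+O(n^{-\eps}).
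\]
It remains to show that $|B_\infty-B_m|=\exp\{-(\kappa_d+o(1))m^{2/(d+2)}\}$.

Let $\Gamma_j$ be the partial sums of i.i.d.\ standard exponential variables. Put
\[
v_j=\Gamma_k/\Gamma_j,\qquad K_j=(2\pi)^{-d/2}\exp(-v_j^{-2/d}/2),\qquad S_m=\sum_{j\le m}K_j .
\]
Then $B_m=\E[(c_dS_m/\Gamma_k)^\beta]$. For $j>k$, the variable $v_j$ is independent of $\Gamma_j$ and has density $\asymp j^kv^{k-1}(1-v)^{j-k-1}$ on $(0,1)$. The function $jv+v^{-2/d}/2$ has minimum $\kappa_dj^{2/(d+2)}$, attained at $v_*=(dj)^{-d/(d+2)}$. It follows that
\[
b_j:=\E[v_j^{-\beta}K_j]=\exp\{-(\kappa_d+o(1))j^{2/(d+2)}\}.
\]
For the upper bound here, use $(1-v)^{j-k-1}\le Ce^{-jv}$ and $k>\beta$. For the lower bound, integrate over $[v_*,v_*+1/j]$.

The sequence $S_m^\beta$ is monotone, and $c\le S_m\le m$. The mean value theorem and independence give
\[
|B_\infty-B_m|\ge|B_{m+1}-B_m|\ge cm^{-|\beta-1|}\,\E[\Gamma_{m+1}^{-\beta}]\,b_{m+1}\ge cm^{-C}b_{m+1}.
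\]

For the reverse bound, note that $\|K_j\|_t\le C\|v_j^2\|_t\le C_tj^{-2}$ for every $t\ge1$. So $S_\infty$ has moments of all orders. Also $v_j^{-\beta}K_j$ is bounded, uniformly in $j>k$. For each $t>1$ and all large $m$, the mean value theorem and H\"older's inequality give
\[
|B_\infty-B_m|\le C\sum_{j>m}\E\big[S_\infty^{(\beta-1)_+}\,\Gamma_j^{-\beta}\,v_j^{-\beta}K_j\big]\le C_t\sum_{j>m}j^{|\beta|}\,b_j^{1/t}.
\]
The last sum is $\exp\{-(\kappa_d/t+o(1))m^{2/(d+2)}\}$. Letting $t\downarrow1$ completes the proof.

\end{document}
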